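# The maxiset of a Bayes rule, and a Gaussian prior whose maxiset is ideal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autin, Picard and Rivoirard showed that priors mixing a Dirac mass with a Gaussian law of large variance reach the maxiset of thresholding. We improve this theorem in two ways. First, we determine the maxiset of the posterior mean for a wide class of sparse priors, which allows dependent coefficients and arbitrary slabs. The maxiset is exactly the set on which the prior mass condition holds. Secondly, we build a conditionally Gaussian prior, independent of the noise level and of the rate, whose posterior mean and median have a maxiset strictly larger than those of thresholding, of the hard tree rule, and of every prior which is symmetric, independent across coefficients and identically distributed within levels. No procedure improves on this maxiset except on negligible sets: if a function lies outside it, then every estimator misses the rate at almost every dyadic rearrangement of that function.

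*Key words: maxiset, Bayesian methods, prior mass, wavelets, tree approximation.*

## 1 Introduction

This paper has two purposes. One is to obtain a formula for the maxiset of a Bayes rule. The other is to use this formula to choose a prior, and to prove that the choice can essentially not be improved.

We observe the wavelet coefficients $\beta$ of a function in white noise of level $\epsilon$. For a procedure $\hat\beta=(\hat\beta_\epsilon)$ and a rate $\rho$, the risk and the **maxiset** are
$$R(\hat\beta,\beta,\epsilon)=\mathbb E_\beta\|\hat\beta_\epsilon-\beta\|^2,\qquad MS(\hat\beta,\rho)=\Big\{\beta\in\ell^2:\ \limsup_{\epsilon\to0}\frac{R(\hat\beta,\beta,\epsilon)}{\rho(\epsilon)}<\infty\Big\}.$$
Throughout, $s>0$, $r=2/(1+2s)$ and $t_\epsilon=\epsilon\sqrt{\log(e/\epsilon)}$. At the rate $t_\epsilon^{2-r}$, the maxiset of thresholding is $\mathcal B^{s/(1+2s)}_{2,\infty}\cap W_r$, the intersection of a Besov space and a weak Besov space ([Kerkyacharian and Picard, 2000]).

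Our starting point is [Autin et al., 2004] (see also [Autin et al., 2006]), which studies independent priors
$$\beta_{jk}\sim\pi_{j,\epsilon}\gamma_{j,\epsilon}+(1-\pi_{j,\epsilon})\delta_0, \tag{1}$$
where the slab $\gamma_{j,\epsilon}$ is a dilation of a symmetric positive density. Heavy-tailed slabs reach the maxiset of thresholding (see also [Rivoirard, 2005]). Theorem 12 of [Autin et al., 2004] shows that Gaussian slabs reach it too, when the variance, the weights and the finest level are tuned to $\epsilon$. The authors then ask whether this maxiset is the largest one, and their Theorem 13 gives tree rules with maxiset $\mathcal B^{s/(1+2s)}_{2,\infty}\cap W_r^T$, where $W_r^T\supset W_r$.

Later work studied tree rules further ([Autin, 2008]), found the best members of families of vertical and horizontal block rules ([Autin et al., 2011], [Autin et al., 2014]), and combined rules whose maxisets are not nested ([Autin et al., 2012]). The closest result to ours is that of [Autin et al., 2010], who identify the maxisets of penalized projection estimators as approximation spaces. Applied to trees, their theorem shows that pruning in the manner of [Donoho, 1997] has, at polynomial rates, a tree approximation space ([Cohen et al., 2001]) as its maxiset. That space is therefore not new. What we add is that Bayes rules attain it, and that it limits all procedures.

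On the Bayesian side, the prior mass condition is part of the usual sufficient conditions for a rate ([Ghosal et al., 2000]). Its link with cumulative risk goes back to [Haussler and Opper, 1997] and [Barron, 1999], and [Castillo, 2008] gives lower bounds for the posterior under a single Gaussian prior. We do not know of an earlier proof that, for a general sparse prior and at each fixed function, the condition is necessary for the posterior *mean* to attain the rate.

In section 3 we show that a tree space $\mathcal T_\rho$ bounds the maxiset of every procedure, up to negligible sets. Section 4 characterizes the maxisets of Bayes rules. In section 5 we deduce that the shape of a fixed slab has no effect on the maxiset, and that a standard normal slab in (1) already yields a space $\mathcal S_\rho$ larger than that of Theorem 12. We then let the Gaussian variances decrease at random along the branches of a tree, and obtain exactly $\mathcal T_\rho$. Section 6 proves that, for $\rho=t_\epsilon^{2-r}$,
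$$\mathcal B^{s/(1+2s)}_{2,\infty}\cap W_r\subsetneq\mathcal S_\rho\subsetneq\mathcal T_\rho,\qquad \mathcal B^{s/(1+2s)}_{2,\infty}\cap W^T_r\subsetneq\mathcal T_\rho .$$
On some functions the gain over all the priors (1) is a power of $\epsilon$. Our results concern the quadratic loss and rates polynomially slower than $\epsilon^2$.

## 2 Model, rules and priors

### 2.1 Model

We use a periodized orthonormal wavelet basis of $\mathbb L_2([0,1])$, for instance the Haar basis. The single scaling coefficient can be estimated with risk $O(\epsilon^2)$ and is left out. The other coefficients are indexed by the set $\mathbb D$ of finite binary words. A word $v$ has level $|v|$ and children $v0$, $v1$. We observe
$$y_v=\beta_v+\epsilon Z_v,\qquad v\in\mathbb D,\quad 0<\epsilon\le1,$$
where $\beta\in\ell^2=\ell^2(\mathbb D)$ and the $Z_v$ are i.i.d. $\mathcal N(0,1)$. The law of $y$ is $P_\beta$. At fixed $\epsilon$ these laws are mutually equivalent.

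We write $u\preceq v$ if $u$ is a prefix of $v$. A *tree* is a finite, possibly empty, set $T\subset\mathbb D$ containing the prefixes of its elements. Its boundary $\partial T$ consists of the minimal nodes outside $T$, so that $|\partial T|=|T|+1$. There are at most $4^k$ trees with $k$ nodes. We put $\beta_S=\beta 1_S$, and denote by $\beta^{(j)}$ the restriction of $\beta$ to level $j$, extended by zero.

A *rate* is a nondecreasing function $\rho:(0,1]\to(0,\infty)$ such that, for some $A,\delta>0$,
$$\rho(\eta)\le A(\eta/\epsilon)^{2-\delta}\rho(\epsilon),\qquad 0<\epsilon\le\eta\le1 .$$
Both $\epsilon^{2-r}$ and $t_\epsilon^{2-r}$ are rates. Every rate satisfies
$$t_\epsilon^2\lesssim\rho(\epsilon),\qquad \sum_{h=0}^H4^h\rho(2^{-h})\lesssim4^H\rho(2^{-H}),\qquad \int_1^{\epsilon^{-2}}\rho(t^{-1/2})\,dt\lesssim\epsilon^{-2}\rho(\epsilon). \tag{2}$$
The constants hidden in $\lesssim$ and $\asymp$ never depend on the noise level.

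We denote by KL and TV the Kullback–Leibler divergence and the total variation distance. If $Y$ has law $P_Y$ and conditional law $P_{Y|X}$, then for every probability $M$ the mutual information satisfies
$$\mathbb E\,\mathrm{KL}(P_{Y|X}\|M)=I(X;Y)+\mathrm{KL}(P_Y\|M). \tag{3}$$

### 2.2 Classes of rules

A family of bits $g=(\sigma_v)_{v\in\mathbb D}$ defines a bijection of $\mathbb D$ and an isometry of $\ell^2$ by
$$g(\varnothing)=\varnothing,\qquad g(vi)=g(v)\,(i+\sigma_v \bmod 2),\qquad (g\beta)_{g(v)}=(-1)^{\sigma_v}\beta_v .$$
In the Haar basis, $g$ rearranges the function by exchanging the two halves of each dyadic interval $v$ with $\sigma_v=1$. These *dyadic rearrangements* form a compact group $G$, and under its Haar probability the bits are independent and uniform. The group $G'=G^{\mathbb N}$ acts by applying its $j$th component to $\beta^{(j)}$. Both groups preserve the law of the noise. We write $\nu$ for the Haar probability of either group.

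**Definition 1.** *A procedure is a **symmetric rule** if $\hat\beta_\epsilon(gy)=g\hat\beta_\epsilon(y)$ almost surely for each $g\in G$. It is a **horizontal rule** if this holds for each $g\in G'$.*

Horizontal rules are symmetric. They include level-dependent linear and thresholding rules, thresholding on dyadic blocks, and the posterior means and medians of all the priors (1). The tree rules of [Autin et al., 2004] are symmetric.

### 2.3 A class of priors

A draw from a prior $\Pi$ is denoted by $b$, the posterior mean by $\tilde\beta$, and the coordinatewise posterior median by $\breve\beta$. Unless otherwise stated, priors do not depend on $\epsilon$.

**Definition 2.** *A prior is **parsimonious** if it is a countable mixture $\Pi=\sum_mw_m\Pi_m$, where $\Pi_m$ is any probability on a subspace $V_m\subset\ell^2$ of finite dimension $d_m$, and if for some $c\in(0,1)$*
$$\Omega:=\sum_mw_me^{c\ell_m}<\infty,\qquad\text{where }\ell_m=d_m+\log(1/w_m).$$

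Nothing is assumed about the tails of $\Pi_m$ or the dependence between its coordinates. Examples are given in section 5.

## 3 Ideal maxisets for arbitrary procedures

### 3.1 Functional spaces

We first recall the spaces of [Autin et al., 2004]. Let $T_\lambda$ be the smallest tree containing all $v$ such that $2^{-|v|}>\lambda^2$ and $|\beta_v|>\lambda/2$. The spaces $\mathcal B^u_{2,\infty}$, $W_r$ and $W_r^T$ are defined respectively by the finiteness of
$$\sup_J2^{2Ju}\sum_{|v|\ge J}\beta_v^2,\qquad \sup_{\lambda>0}\lambda^{r-2}\sum_{|\beta_v|\le\lambda}\beta_v^2,\qquad \sup_{\lambda>0}\lambda^{r-2}\sum_{v\notin T_\lambda,\ 2^{-|v|}>\lambda^2}\beta_v^2 .$$

**Definition 3.** *Put*
$$Q(\beta,\epsilon)=\min_{T\text{ tree}}\big\{\|\beta_{T^c}\|^2+\epsilon^2|T|\big\},\qquad Q'(\beta,\epsilon)=\sum_{j\ge0}Q(\beta^{(j)},\epsilon).$$
*The spaces $\mathcal T_\rho$, $\mathcal T'_\rho$ and $\mathcal S_\rho$ consist of the $\beta\in\ell^2$ satisfying respectively*
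$$Q(\beta,\epsilon)\lesssim\rho(\epsilon),\qquad Q'(\beta,\epsilon)\lesssim\rho(\epsilon),\qquad \sum_v\min(\beta_v^2,\ \epsilon^2|v|+t_\epsilon^2)\lesssim\rho(\epsilon).$$

A finite union of trees is a tree, and $v$ has $|v|+1$ prefixes. Hence $\mathcal S_\rho\subset\mathcal T'_\rho\subset\mathcal T_\rho$.

### 3.2 The ideal maxiset

**Theorem 1 (Ideal maxiset).** *Let $\hat\beta$ be any procedure and let $\beta\in\ell^2$. For $\nu$-almost every $g\in G$, and simultaneously for all rates $\rho$,*
$$g\beta\in MS(\hat\beta,\rho)\ \Longrightarrow\ \beta\in\mathcal T_\rho .$$
*The same statement holds with $G'$ and $\mathcal T'_\rho$. In particular, $MS(\hat\beta,\rho)\subset\mathcal T_\rho$ for every symmetric rule, and $MS(\hat\beta,\rho)\subset\mathcal T'_\rho$ for every horizontal rule.*

The proof rests on two propositions. The first bounds from below the information carried by a randomly rearranged signal.

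**Proposition 1.** *Let $\kappa=1312$, and let $g$ have law $\nu$ on $G$. For every $\theta\in\ell^2$,*
$$Q(\theta,1)\le\kappa\,I(g;\,g\theta+Z).$$

**Proof:** Deleting the levels above $L$ can only decrease the information, and it changes $Q(\theta,1)$ by at most $\sum_{|v|>L}\theta_v^2$. We may therefore assume that $\theta$ has finite support, and work in finite dimension.

For a node $v$, let $\theta^v=(\theta_{vu})_{u\in\mathbb D}$ and $E_v=\|\theta^v\|^2$. Let $M_v$ be the law of $g\theta^v+Z$, let $N$ be the law of $Z$, and put $I_v=I(g;g\theta^v+Z)$. By (3),
$$I_v+\mathrm{KL}(M_v\|N)=E_v/2. \tag{4}$$

*Step 1: a recursion.* Given the root bit of $g$, the vector $g\theta^v+Z$ has one of the two laws
$$\mathcal N(\theta_v,1)\otimes M_{v0}\otimes M_{v1},\qquad \mathcal N(-\theta_v,1)\otimes M_{v1}\otimes M_{v0}.$$
Let $J_v$ be the information between this bit and the vector. The chain rule gives
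$$I_v=J_v+I_{v0}+I_{v1}. \tag{5}$$
By Pinsker's inequality, $J_v$ is at least half the squared total variation distance between the two laws. Passing to marginals, and using $\mathbb P(|\mathcal N(0,1)|\le x)\ge\frac23\min(x,1)$, we get
$$J_v\ge\tfrac15\min(\theta_v^2,1),\qquad J_v\ge\tfrac12\mathrm{TV}(M_{v0},M_{v1})^2. \tag{6}$$
Summing the first bound over $v$ and its descendants yields
$$I_v\ge\tfrac15\min(E_v,1). \tag{7}$$

*Step 2: visible nodes.* Call $v$ visible if $E_v\ge256$ and $I_v\le E_v/4$. By (7), a node $u$ which is not visible satisfies
$$E_u\le1280\,I_u. \tag{8}$$

Let $v$ be visible, and put
$$F(y)=\log\frac{dM_v}{dN}(y)=\log\int e^{\langle g\theta^v,y\rangle-E_v/2}\,\nu(dg).$$
This function is $G$-invariant and $\sqrt{E_v}$-Lipschitz. By invariance, its law under $M_v$ is that of $F(\theta^v+Z)$. By (4), its mean under $M_v$ is at least $E_v/4$. Gaussian concentration and Markov's inequality give respectively
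$$M_v(F\le E_v/8)\le e^{-E_v/128}\le e^{-2},\qquad N(F>E_v/8)\le e^{-32}.$$
Hence $\mathrm{TV}(M_v,N)\ge3/4$.

If $E_u\le1$, then (4) and Pinsker's inequality give $\mathrm{TV}(M_u,N)\le1/2$. By (6), we conclude that $J_v\ge1/32$ whenever one child of $v$ is visible and the other child $u$ has $E_u\le1$.

*Step 3: the tree.* Let $T$ be the set of nodes all of whose prefixes are visible. It is a tree, and no node of $\partial T$ is visible. By (5),
$$I_\varnothing=\sum_{v\in T}J_v+\sum_{u\in\partial T}I_u .$$
Thus (8) gives $\|\theta_{T^c}\|^2=\sum_{u\in\partial T}E_u\le1280\,I_\varnothing$.

For $v\in T$, let $a_v$ be $J_v$ plus the sum of the $I_u$ over the children $u$ of $v$ outside $T$. Then $\sum_{v\in T}a_v\le I_\varnothing$. If $v$ has no child in $T$, then $a_v=I_v\ge1/5$. If $v$ has exactly one child $u$ outside $T$, then $a_v\ge1/32$: this follows from (7) when $E_u>1$, and from Step 2 otherwise. In a nonempty tree, the nodes with two children in the tree are fewer than those with none. Therefore $|T|\le32\,I_\varnothing$. Adding the two bounds proves the proposition. □

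The second proposition converts information into risk. The principle that an information bound can be beaten only on a small set is due to Rissanen; see [Merhav and Feder, 1995] and [Barron and Hengartner, 1998].

**Proposition 2.** *For a procedure $\hat\beta$, a signal $\beta$ and integers $0\le h_0<H$, put*
$$F_{h_0,H}(g)=\tfrac12\,4^{h_0}\|\beta\|^2+\tfrac32\sum_{h=h_0}^{H-1}4^hR(\hat\beta,g\beta,2^{-h}).$$
*Then for every $x>0$,*
$$\nu\big\{g\in G:\ F_{h_0,H}(g)\le\kappa^{-1}4^HQ(\beta,2^{-H})-x\big\}\le e^{-x}.$$
*The same inequality holds with $G'$ and $Q'$.*

**Proof:** Let $\mathcal A$ be the set in question. Assume that $\nu(\mathcal A)>0$, and draw $g$ from $\nu_{\mathcal A}=\nu(\cdot\mid\mathcal A)$. Let $i_h$ be the information between $g$ and $y=g\beta+2^{-h}Z$. By (3), $i_{h_0}\le4^{h_0}\|\beta\|^2/2$.

Take a second observation $y'=g\beta+(3\cdot4^h)^{-1/2}Z'$ with independent noise. The average $(y+3y')/4$ has noise level $2^{-h-1}$, so $i_{h+1}\le i_h+I(g;y'\mid y)$. Apply (3) conditionally on $y$, taking for $M$ the law of $\hat\beta_{2^{-h}}(y)+(3\cdot4^h)^{-1/2}Z'$. This gives
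$$i_{h+1}\le i_h+\tfrac32\,4^h\int R(\hat\beta,g\beta,2^{-h})\,\nu_{\mathcal A}(dg).$$
Let $I$ be the information at noise level $2^{-H}$ when $g$ has law $\nu$. Summing over $h$, and then applying Proposition 1 to $2^H\beta$, we obtain
$$i_H\le\int F_{h_0,H}\,d\nu_{\mathcal A}\le\kappa^{-1}4^HQ(\beta,2^{-H})-x\le I-x .$$

At this noise level, let $\bar P$ and $\bar P_{\mathcal A}$ be the mixtures of the $P_{g\beta}$ under $\nu$ and $\nu_{\mathcal A}$. Since $\bar P$ is invariant, $\mathrm{KL}(P_{g\beta}\|\bar P)=I$ for every $g$. Since $\bar P_{\mathcal A}\le\bar P/\nu(\mathcal A)$, identity (3) yields
$$I=i_H+\mathrm{KL}(\bar P_{\mathcal A}\|\bar P)\le i_H+\log(1/\nu(\mathcal A)).$$
As $I$ is finite, $\nu(\mathcal A)\le e^{-x}$.

For $G'$ the levels are independent, so their informations add. Proposition 1, applied to each $2^H\beta^{(j)}$, gives $I\ge\kappa^{-1}4^HQ'(\beta,2^{-H})$. The rest is unchanged. □

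**Proof of Theorem 1:** Take $x=H$ and apply the Borel–Cantelli lemma. For almost every $g$, every $h_0$ and all large $H$,
$$4^HQ(\beta,2^{-H})\le\kappa\,\big(H+F_{h_0,H}(g)\big).$$
If such a $g$ satisfies $g\beta\in MS(\hat\beta,\rho)$, choose $h_0$ so that $R(\hat\beta,g\beta,2^{-h})\lesssim\rho(2^{-h})$ for $h\ge h_0$. By (2), $Q(\beta,2^{-H})\lesssim\rho(2^{-H})$. Since $Q$ is nondecreasing in $\epsilon$ and $\rho(2\epsilon)\lesssim\rho(\epsilon)$, we get $\beta\in\mathcal T_\rho$. The proof for $G'$ is the same. The last assertion holds because the risk of an equivariant rule is constant on orbits. □

## 4 When does the maxiset of a Bayes rule contain a given function?

For a prior $\Pi$, define
$$K(\beta,\epsilon)=-\log\int e^{-\|b-\beta\|^2/(2\epsilon^2)}\,\Pi(db),\qquad R_\Pi(\beta,\epsilon)=\mathbb E_\beta\int\|b-\beta\|^2\,\Pi(db\mid y).$$
The function $K$ is finite and nonnegative, and it increases as $\epsilon$ decreases. The risk $R_\Pi$ of the whole posterior controls both Bayes rules:
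$$R(\tilde\beta,\beta,\epsilon)\le R_\Pi(\beta,\epsilon),\qquad R(\breve\beta,\beta,\epsilon)\le2R_\Pi(\beta,\epsilon). \tag{9}$$
The first bound is Jensen's inequality. The second holds because $|b_v-\beta_v|\ge|\breve\beta_v-\beta_v|$ with posterior probability at least $1/2$.

**Theorem 2 (Maxiset of a Bayes rule).** *Let $\Pi$ be parsimonious, let $\rho$ be a rate and let $\beta\in\ell^2$. The following are equivalent:*

1. *$\beta\in MS(\tilde\beta,\rho)$;*
2. *$R_\Pi(\beta,\epsilon)\lesssim\rho(\epsilon)$;*
3. *$\epsilon^2K(\beta,\epsilon)\lesssim\rho(\epsilon)$;*
4. *for some $M$ and all small $\epsilon$, $\ \Pi\big(\|b-\beta\|^2\le M\rho(\epsilon)\big)\ge e^{-M\rho(\epsilon)/\epsilon^2}$.*

*Moreover, $MS(\tilde\beta,\rho)\subset MS(\breve\beta,\rho)$.*

We pass through the quantity
$$D(\beta,\epsilon)=\mathrm{KL}\Big(P_\beta\,\Big\|\int P_b\,\Pi(db)\Big)=-\mathbb E\log\int e^{\langle b-\beta,Z\rangle/\epsilon-\|b-\beta\|^2/(2\epsilon^2)}\,\Pi(db).$$

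**Proposition 3.** *If $\Pi$ is parsimonious, there is a constant $C$ depending only on $c$ and $\Omega$ such that, for all $\beta$ and $\epsilon$,*
$$D\le K\le C(1+D),\qquad R_\Pi\le C\epsilon^2(1+D).$$

**Proof:** The probability $\Pi^*(db)=e^{K-\|b-\beta\|^2/(2\epsilon^2)}\Pi(db)$ has a finite first moment. By Jensen's inequality,
$$D=K-\mathbb E\log\int e^{\langle b-\beta,Z\rangle/\epsilon}\,\Pi^*(db)\le K .$$

Let $\mathbf P^\Pi$ be the law of $(m,b,y)$ in the Bayesian model. Let $\mathbf P$ be the law obtained by drawing $y$ from $P_\beta$ and then $(m,b)$ from the posterior. Then $\mathrm{KL}(\mathbf P\|\mathbf P^\Pi)=D$. For $\phi$ nonnegative or $\mathbf P$-integrable, the Donsker–Varadhan inequality reads
$$\mathbf E\,\phi\le D+\log\mathbf E^\Pi e^{\phi}. \tag{10}$$

Let $p_m$ be the orthogonal projection onto $V_m+\mathbb R\beta$, and put
$$X=\epsilon^{-2}\|p_m(y-b)\|^2,\qquad X'=\epsilon^{-2}\|p_m(y-\beta)\|^2 .$$
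Since $b-\beta$ lies in the range of $p_m$, we have $\|b-\beta\|^2\le2\epsilon^2(X+X')$.

Under $\mathbf P^\Pi$ and given $(m,b)$, the variable $X$ is chi-square with at most $d_m+1$ degrees of freedom. Recall that $\mathbb Ee^{u\chi^2_k}\le e^{2uk}$ for $0\le u\le1/4$. It follows that $\mathbf E^\Pi e^{c(X+\ell_m)/4}\le e\,\Omega$, and (10) gives
$$\mathbf E(X+\ell_m)\le\frac4c\,(D+1+\log\Omega).$$

Under $\mathbf P$ we have $X'=\|p_mZ\|^2$. By Jensen's inequality, the variable
$$\zeta=\log\sum_kw_k\exp\Big(\frac{\|p_kZ\|^2}4-\frac{d_k+1}2\Big)$$
satisfies $\mathbf E\zeta\le0$. Keeping only the term $k=m$ shows that $X'\le4(\zeta+\ell_m+1)$. Together these bounds prove $R_\Pi\le C\epsilon^2(1+D)$.

Finally, (10) with $\phi=-\|b-\beta\|^2/(2\epsilon^2)$ gives $K\le D+R_\Pi/(2\epsilon^2)$. □

The next identity is a form of the mismatched estimation formula of [Verdú, 2010]. We prove it because we need it in infinite dimension and without moment assumptions on the prior.

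**Proposition 4.** *If $\Pi$ is parsimonious, then*
$$D(\beta,\epsilon)=D(\beta,1)+\frac12\int_1^{\epsilon^{-2}}R(\tilde\beta,\beta,t^{-1/2})\,dt .$$

**Proof:** Let $B=(B_v)$ be a family of independent Brownian motions, and put
$$L_t(b)=\exp\big(\langle b-\beta,B(t)\rangle-t\|b-\beta\|^2/2\big).$$
First take any probability $\Pi_1$ on $\ell^2$ with a finite first moment. Put $\Lambda_t=\int L_t\,d\Pi_1$ and $U(t)=\int(b-\beta)L_t\,d\Pi_1$. Then $\Lambda$ is a positive martingale of the Brownian filtration. It has a continuous version which never vanishes, and it is a stochastic integral with respect to $B$.

To identify the integrand, note that for each $b$ the process
$$L_t(b)B_v(t)-(b_v-\beta_v)\int_0^tL_u(b)\,du$$
is a martingale with $L^1$ norm at most $\sqrt t+2t\|b-\beta\|$. By Fubini's theorem, $\Lambda_tB_v(t)-\int_0^tU_v(u)\,du$ is a martingale. Hence $d\Lambda=\langle U,dB\rangle$, and Itô's formula gives
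$$-\mathbb E\log\Lambda_t=\frac12\int_0^t\mathbb E\,\|U(u)/\Lambda_u\|^2\,du \tag{11}$$
whenever the right side is finite.

Now realize the observation at noise level $t^{-1/2}$ as $\beta+B(t)/t$. The posterior is proportional to $L_t\,d\Pi$, and $D(\beta,t^{-1/2})=-\mathbb E\log\int L_t\,d\Pi$. By Proposition 3, the posterior at time $1$ almost surely has a finite first moment, and $R(\tilde\beta,\beta,t^{-1/2})$ is bounded on $[1,\epsilon^{-2}]$.

Condition on the path up to time $1$. Apply (11) with this posterior as $\Pi_1$ and with the Brownian motions $B(1+\cdot)-B(1)$. Then $\Lambda_u=\int L_{1+u}\,d\Pi\big/\int L_1\,d\Pi$, and $U(u)/\Lambda_u$ is the error of the posterior mean at time $1+u$. Taking expectations proves the identity. □

**Proof of Theorem 2:** Proposition 3 and (2) show that 3 implies 2. By (9), statement 2 implies 1, and also $\beta\in MS(\breve\beta,\rho)$.

Assume 1. The risk is bounded on compact subsets of $(0,1]$, so it is $\lesssim\rho$ on the whole interval. Proposition 4 and (2) give $D\lesssim\epsilon^{-2}\rho(\epsilon)$, and Proposition 3 gives 3.

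Lastly, let $q$ be the prior probability in statement 4. Then
$$q\,e^{-M\rho/(2\epsilon^2)}\le e^{-K}\le q+e^{-M\rho/(2\epsilon^2)}.$$
Since $\rho(\epsilon)/\epsilon^2\to\infty$, statements 3 and 4 are equivalent. □

## 5 Maxisets for sparse priors

### 5.1 Fixed slabs: do the tails matter?

Draw a finite set $T\subset\mathbb D$ with probability $w_T$. Let the $b_v$, $v\in T$, be independent with density $\gamma$, and let the other coordinates vanish. This prior is parsimonious as soon as
$$\Omega=\sum_Tw_T^{1-c}e^{c|T|}<\infty\quad\text{for some }c\in(0,1). \tag{12}$$

**Theorem 3.** *Assume (12), and let $\gamma$ be bounded, continuous and positive. For every rate $\rho$,*
$$MS(\tilde\beta,\rho)=\Big\{\beta:\ \inf_T\big[\|\beta_{T^c}\|^2+t_\epsilon^2|T|+\epsilon^2\log(1/w_T)\big]\lesssim\rho(\epsilon)\Big\}.$$
*In particular, the standard normal, Laplace and Cauchy slabs give the same maxiset.*

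**Proof:** Let $K_T\ge0$ be the function $K$ of the prior conditioned on $T$, and let $K^*=\inf_T[K_T+\log(1/w_T)]$. Since $e^{-K}=\sum_Tw_Te^{-K_T}$, we have
$$e^{-K^*}\le e^{-K}\le\sum_Tw_T^{1-c}\,(w_Te^{-K_T})^c\le\Omega\,e^{-cK^*}.$$
So $1+K\asymp1+K^*$. Next,
$$K_T=\frac{\|\beta_{T^c}\|^2}{2\epsilon^2}+\sum_{v\in T}k(\beta_v),\qquad k(x)=-\log\int e^{-(u-x)^2/(2\epsilon^2)}\gamma(u)\,du\ge0 .$$
The assumptions on $\gamma$ give $k(x)=\log(1/\epsilon)+O(1)$ uniformly for $|x|\le\|\beta\|$. Also, (12) gives $|T|\lesssim1+\log(1/w_T)$. Uniformly in $T$, we deduce that
$$1+K_T+\log(1/w_T)\asymp1+\epsilon^{-2}\|\beta_{T^c}\|^2+|T|\log(e/\epsilon)+\log(1/w_T).$$
Theorem 2 concludes the proof. □

**Corollary 1.** *Let $\gamma$ be the standard normal density, or any density as in Theorem 3.*

1. *For the prior (1) with slab $\gamma$ and $\pi_j=2^{-a(j+2)}$, $a>1$, we have $MS(\tilde\beta,\rho)=\mathcal S_\rho$.*
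2. *Let $0<p<1/2$. Mark each node independently with probability $p$, and let $T$ be the set of nodes all of whose prefixes are marked. Then $MS(\tilde\beta,\rho)=\{\beta:\ Q(\beta,t_\epsilon)\lesssim\rho(\epsilon)\}$.*

**Proof:** In both cases $\mathbb E|T|<\infty$.

In the first case, the sum (12) is at most $\prod_v(1+e^c\pi_{|v|}^{1-c})$, which is finite if $a(1-c)>1$. Moreover $\log(1/w_T)$ is a constant plus $\sum_{v\in T}\log((1-\pi_{|v|})/\pi_{|v|})$, and each term is of order $|v|+1$. The infimum in Theorem 3 is then computed coordinate by coordinate.

In the second case, $w_T=p^{|T|}(1-p)^{|T|+1}$ for each tree $T$, so $\log(1/w_T)\asymp|T|+1$. The sum (12) is at most $\sum_k[4e^c(p(1-p))^{1-c}]^k$. This is finite for small $c$ because $4p(1-p)<1$. □

**Remark:** Priors close to these two are studied in the minimax setting by [Hoffmann et al., 2015] and [Castillo and Ročková, 2021]. The second prior has the same functional $Q$ as the ideal maxiset, but with $t_\epsilon$ in place of $\epsilon$. Theorem 3 shows that changing the shape of the slab cannot remove this loss. We shall change its scale instead. ◇

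### 5.2 Gaussian priors with cascading variances

Let $T$ be the random tree of Corollary 1, for a fixed $p\in(0,1/2)$. Let $\Delta_v$ and $\xi_v$ be independent variables, independent of $T$, with $\mathbb P(\Delta_v=k)=2^{-k-1}$ for $k\ge0$ and $\xi_v\sim\mathcal N(0,1)$. The **cascade prior** is the law of
$$b_v=1_{\{v\in T\}}\,2^{-h_v}\xi_v,\qquad h_v=\sum_{u\preceq v}\Delta_u . \tag{13}$$
All the variances are at most $1$, so the coefficients have sub-Gaussian tails. The prior is parsimonious, because the law of $T$ satisfies (12).

Hidden variances on a wavelet tree come from signal processing ([Crouse et al., 1998], [Wainwright et al., 2001]). Mixing over variances in order to remove a logarithm is an idea used, on blocks, by [Gao and Zhou, 2016].

**Theorem 4.** *For the cascade prior and every rate $\rho$,*
$$MS(\tilde\beta,\rho)=MS(\breve\beta,\rho)=\mathcal T_\rho .$$
*This space contains the maxiset of every symmetric rule. If $\beta\notin\mathcal T_\rho$, then $\nu\{g\in G:\ g\beta\in MS(\hat\beta,\rho)\}=0$ for every procedure $\hat\beta$.*

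The theorem follows from a bound on the prior mass.

**Proposition 5.** *Let $H\ge0$ be the smallest integer such that $2^{-H}\le\epsilon$. For the cascade prior, with $C$ depending only on $p$,*
$$K(\beta,\epsilon)\le C\Big(\|\beta\|^2+\sum_{h=0}^H\big(1+4^hQ(\beta,2^{-h})\big)\Big).$$

**Proof:** Let $S_h$ be a tree attaining $Q(\beta,2^{-h})$, and put
$$k_h=4^hQ(\beta,2^{-h})=|S_h|+4^h\|\beta_{S_h^c}\|^2 .$$
As in the pruning algorithm of [Breiman et al., 1984], these trees are nested. Indeed, let $U=S_h\setminus S_{h+1}$. Comparing $S_h$ with $S_h\cap S_{h+1}$ gives $|U|\le4^h\|\beta_U\|^2$. Comparing $S_{h+1}$ with $S_h\cup S_{h+1}$ gives $4^{h+1}\|\beta_U\|^2\le|U|$. Hence $U$ is empty.

Consider the configuration $T=S_H$, $h_v=\min\{h:v\in S_h\}$ for $v\in S_H$. These labels are nondecreasing along branches. The corresponding increment $\Delta_v$ is the number of $h<H$ such that $v\in\partial S_h$. Thus
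$$\sum_{v\in S_H}\Delta_v\le\sum_{h<H}(|S_h|+1).$$
The prior probability of the configuration is $w=p^{|S_H|}(1-p)^{|S_H|+1}\prod_{v\in S_H}2^{-\Delta_v-1}$, so $\log(1/w)\le C\sum_{h\le H}(1+k_h)$.

Restrict the integral defining $K$ to this configuration. A Gaussian integration gives
$$K\le\log\frac1w+\frac{\|\beta_{S_H^c}\|^2}{2\epsilon^2}+\frac12\sum_{v\in S_H}\log\Big(1+\frac{4^{-h_v}}{\epsilon^2}\Big)+\frac12\sum_{v\in S_H}\frac{\beta_v^2}{\epsilon^2+4^{-h_v}} .$$
The second term is at most $k_H$. The third is at most
$$\sum_{v\in S_H}(H-h_v+1)=\sum_{h\le H}|S_h|\le\sum_{h\le H}k_h .$$
A node with label $h\ge1$ lies outside $S_{h-1}$, so the last sum is at most
$$\|\beta\|^2+\sum_{h=1}^H4^h\|\beta_{S_{h-1}^c}\|^2\le\|\beta\|^2+4\sum_{h<H}k_h .\qquad\square$$

**Proof of Theorem 4:** If $\beta\in\mathcal T_\rho$, Proposition 5 and (2) give $\epsilon^2K(\beta,\epsilon)\lesssim\rho(\epsilon)$. By Theorem 2, $\beta$ lies in both maxisets.

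Conversely, the prior is $G$-invariant, so the posterior is equivariant. Each of its coordinate marginals has support $\mathbb R$, and hence a unique median. Therefore $\tilde\beta$ and $\breve\beta$ are symmetric rules. Theorem 1 gives the reverse inclusions and the remaining assertions. □

**Remark:** By Propositions 3 and 5, the rate is attained uniformly on the balls $\{\|\beta\|\le M,\ Q(\beta,\cdot)\le M\rho\}$. The negligible sets in Theorem 4 cannot be dispensed with. For any $\beta^*$, the prior $(\Pi+\delta_{\beta^*})/2$ is parsimonious, and by Theorem 2 its maxiset contains $\mathcal T_\rho\cup\{\beta^*\}$. ◇

## 6 Comparison with thresholding, hereditary and horizontal rules

### 6.1 Strict inclusions

**Theorem 5.** *Let $s>0$ and $r=2/(1+2s)$.*

1. *For $\rho=t_\epsilon^{2-r}$, we have $\mathcal B^{s/(1+2s)}_{2,\infty}\cap W_r\subsetneq\mathcal S_\rho$ and $\mathcal B^{s/(1+2s)}_{2,\infty}\cap W_r^T\subset\mathcal T_\rho$.*
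2. *For $\rho=\epsilon^{2-r}$ or $\rho=t_\epsilon^{2-r}$, there is a $\beta\in\mathcal T_\rho\setminus\mathcal T'_\rho$ which belongs to $\mathcal B^u_{2,\infty}$ for every $u<s$. For the second rate, this $\beta$ also lies outside $W_r^T$.*
3. *There is a $\beta$ at which the rules of Theorem 4 have risk $O(\epsilon^{4s/(1+2s)})$, while no horizontal rule has risk $O(\epsilon^{u})$ for any $u>2s/(1+s)$.*

**Proof:** *1.* Let $\beta\in W_r\cap\mathcal B^u_{2,\infty}$, for any $u>0$. Splitting the coefficients larger than $\lambda$ into dyadic ranges gives $\sum_v\min(\beta_v^2,\lambda^2)\lesssim\lambda^{2-r}$. In the sum defining $\mathcal S_\rho$, the levels below $M\log(e/\epsilon)$ therefore contribute $O(t_\epsilon^{2-r})$. The other levels contribute $O(\epsilon^2)$ if $M$ is large. So $\beta\in\mathcal S_\rho$.

For strictness, take one coefficient equal to $2^{-uj}$ at each level $j$, with $0<u<s/(1+2s)$. This sequence lies in $W_r\cap\mathcal B^u_{2,\infty}$ and not in $\mathcal B^{s/(1+2s)}_{2,\infty}$.

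If $\beta\in\mathcal B^{s/(1+2s)}_{2,\infty}\cap W_r^T$, the definitions give $\|\beta_{T_\lambda^c}\|^2\lesssim\lambda^{2-r}$. For such $\beta$, Proposition 3 of [Autin et al., 2004] (see also Proposition 5.2 of [Autin, 2008]) states that $|T_\lambda|\lesssim\lambda^{-r}\log(1/\lambda)$ for $\lambda<1/e$. Taking $\lambda=t_\epsilon$ gives $Q(\beta,\epsilon)\lesssim t_\epsilon^{2-r}$.

*2.* For $l\ge1$, consider the set
$$A_l=\{v0^d:\ |v|=l^2,\ l<d\le2l\},\qquad N_l=|A_l|=l\,2^{l^2}.$$
Different sets $A_l$ occupy different levels. The function $\rho(x)/x^2$ is continuous and decreases from $\infty$ to $1$ on $(0,1]$, so we can define $x_l$ by $\rho(x_l)=N_lx_l^2$. Then $x_l$ decreases, $x_{l+1}/x_l\to0$, $\rho(x_{l+1})/\rho(x_l)\to0$, and
$$x_l=2^{-(1/r+o(1))l^2},\qquad \rho(x_l)=2^{-(2s+o(1))l^2}.$$
Let $\beta$ equal $x_l$ on $A_l$ and vanish elsewhere. Since $\|\beta_{A_l}\|^2=\rho(x_l)$, it belongs to $\mathcal B^u_{2,\infty}$ for every $u<s$.

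The smallest tree containing $A_l$ has at most $4N_l$ nodes. Hence
$$Q(\beta,\epsilon)\le4\epsilon^2\sum_{l:\,x_l>\epsilon}N_l+\sum_{l:\,x_l\le\epsilon}\rho(x_l)\lesssim\rho(\epsilon).$$
Here each sum is bounded by a constant times its largest term, and $N_l\le\rho(\epsilon)/\epsilon^2$ when $x_l>\epsilon$. So $\beta\in\mathcal T_\rho$.

A tree containing $k$ nodes from one level of $A_l$ has at least $kl$ nodes. At $\epsilon_l=x_l/\sqrt l$ this gives $Q'(\beta,\epsilon_l)\ge N_lx_l^2=\rho(x_l)$. Since $\rho(x_l)/\rho(\epsilon_l)\to\infty$, we have $\beta\notin\mathcal T'_\rho$.

Finally take $\lambda=2x_l$. Then $A_l$ does not meet $T_\lambda$, and for large $l$ its nodes satisfy $2^{-|v|}>\lambda^2$, because $r<2$. The supremum defining $W_r^T$ is thus at least $(2x_l)^{r-2}\rho(x_l)$, which tends to infinity for the second rate.

*3.* Let $\beta_{0^j}=(j+1)^{-s-1/2}$ for $j\ge0$, the other coefficients being zero. Then
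$$Q(\beta,\epsilon)\lesssim\min_{k\ge1}(k^{-2s}+\epsilon^2k)\asymp\epsilon^{4s/(1+2s)},\qquad Q'(\beta,\epsilon)=\sum_{k\ge1}\min(k^{-2s-1},\epsilon^2k)\asymp\epsilon^{2s/(1+s)}.$$
It is enough to consider $u<2$, so that $\epsilon^u$ is a rate. Theorems 4 and 1 then give the claim. □

### 6.2 A limited version of the cascade rule

The rules of [Autin et al., 2004] use only the levels with $2^{-j}>t_\epsilon^2$. The gain survives this restriction.

In (13), set $b_v=0$ at the other levels and replace $h_v$ by $\min(h_v,H)$, with $H$ as in Proposition 5. This prior depends on $\epsilon$. However, viewed as a mixture over the original tree $T$, it is parsimonious with the same $c$ and $\Omega$, so Proposition 3 applies at each $\epsilon$. The proof of Proposition 5 is unchanged, apart from the additional term $\epsilon^{-2}\sum_{2^{-|v|}\le t_\epsilon^2}\beta_v^2$.

Conversely, the posterior mean and median remain symmetric rules, and their risk is at least the energy of the discarded levels. For $\rho=t_\epsilon^{2-r}$, their maxiset is therefore
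$$\mathcal B^{s/(1+2s)}_{2,\infty}\cap\mathcal T_\rho .$$
By Theorem 5, this space strictly contains the maxisets in Theorems 12 and 13 of [Autin et al., 2004]. The prior is now a hidden Markov tree with $H+2$ states and Gaussian marginal observations in each state. The upward–downward recursion of [Crouse et al., 1998] computes its posterior mean exactly in $O(t_\epsilon^{-2}\log^2(e/\epsilon))$ operations.
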